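# Rigid Unidirectional Lambek Grammars with a Compound Goal Generate All ε-Free Context-Free Languages: The Exact Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Foret and Le Nir obtained a limit point for rigid Lambek grammars with one division and types of order two, in the calculus allowing empty sequences. We determine the order at which rigidity and the restriction to one division cease to limit generative power.

When the goal type may be compound, every context-free language without the empty word has a rigid grammar with one division, one primitive type and order at most four. This holds with or without empty sequences. With empty sequences, order three and two primitive types suffice. A single linear language shows that these bounds are optimal. With a primitive goal, the same bounds hold once sentences receive an initial marker whose type is exempt from the bounds.

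## 1 Introduction

A categorial grammar is *rigid* when it gives each letter a single type. Rigid classical categorial grammars are learnable from strings in the model of Gold (1967), as shown in (Kanazawa, 1998). Rigid Lambek grammars are not (Foret and Le Nir, 2002a). For the calculus $L_\emptyset$, which allows empty sequences, that proof uses one division and types of order two. For the original calculus $L$ (Lambek, 1958), it also uses the product. Limit points for further variants are given in (Foret and Le Nir, 2002b; Béchet and Foret, 2003).

A stronger phenomenon was found later. If the goal type may be compound, rigid $L$-grammars generate every context-free language without the empty word (Safiullin, 2007; full proof in Kuznetsov, 2017). Kuznetsov (2021) proved this for product-free $L_\emptyset$-grammars. These constructions use both divisions. One division and one primitive type were known to suffice when rigidity is dropped (Kuznetsov, 2012). Rigid classical grammars reach every context-free language only up to a homomorphic encoding (Vishnikin and Okhotin, 2025).

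We ask how far one can go under the restrictions singled out by Foret and Le Nir: rigidity, one division and bounded order. We show that, with a compound goal, all context-free languages without the empty word can be generated. To our knowledge, this was not known for one division at any order. The least order that suffices is as follows.

| | one primitive type | two or more |
|---|---|---|
| $L_\emptyset$ | 4 | 3 |
| $L$ | 4 | 4 |

The upper bounds include the goal type. The lower bounds allow the goal to be any type built with the same division.

Section 2 collects definitions and known facts. Section 3 gives the construction for $L_\emptyset$, and Section 4 adapts it to $L$ and to one primitive type. Section 5 proves the lower bounds. Section 6 states the resulting classification.

## 2 Background

### 2.1 Categorial grammars

**Types.** All types in this paper are *unidirectional*: they are built from a set $Pr$ of primitive types with $/$ alone. We write $s/(A_1\dots A_k)$ for $(\cdots(s/A_k)/\cdots)/A_1$. Every type has this form for a unique *head* $s\in Pr$ and a unique, possibly empty, list of arguments.

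The *order* is given by $o(s)=0$ and $o(B/A)=\max(o(B),o(A)+1)$. A sequence of types of order at most one is called *flat*.

**Derivations.** The calculus $L_\emptyset$ has the axioms $A\vdash A$ and the rules
$$\frac{\Gamma,A\vdash B}{\Gamma\vdash B/A}\qquad\qquad\frac{\Gamma\vdash A\qquad \Delta,B,\Delta'\vdash C}{\Delta,B/A,\Gamma,\Delta'\vdash C}.$$
In $L$, all antecedents must be non-empty. Cut is admissible in both calculi.

**Notation.** We write $\Gamma\rhd A_1\dots A_k$ when $\Gamma$ is a concatenation of *pieces* $\Gamma_1\dots\Gamma_k$ with $\Gamma_i\vdash A_i$. For $k=0$, this means that $\Gamma$ is empty. In $L$, pieces are non-empty.

The following description of derivations is standard; compare (Kuznetsov, 2021).

**Lemma 1.** *In either calculus:*

*(a) $\Gamma\vdash s/(\Delta)$ iff $\Gamma\Delta\vdash s$, where $\Gamma$ is non-empty in the case of $L$.*

*(b) $\Gamma\vdash s$ iff $\Gamma$ has the form $s/(\Delta),\Gamma'$ with $\Gamma'\rhd\Delta$.*

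*Proof.* Part (a) follows from the right rule and cut. The "if" direction of (b) follows from the left rule.

For "only if", use induction on the derivation. The axiom case is clear. Otherwise the last rule has premises $\Pi\vdash A$ and $\Theta,B,\Theta'\vdash s$, and the induction hypothesis applies to the second. If $\Theta$ is empty, add $\Pi$ as a new first piece. If not, apply the left rule inside the piece containing $B$. ∎

**Rigid grammars.** A rigid grammar $(\tau,H)$ over $\Sigma$ consists of a type $\tau(a)$ for each letter and a goal type $H$. We extend $\tau$ to words by concatenation. The language of the grammar is $\{w\in\Sigma^+:\tau(w)\vdash H\}$. In (Foret and Le Nir, 2002a), the goal is a primitive type $S$.

### 2.2 Two useful models

**The free group.** Interpret types in the free group on $Pr$ by $\gamma(s)=s$ and $\gamma(B/A)=\gamma(B)\gamma(A)^{-1}$, and sequences by products. Induction on derivations shows that $\Gamma\vdash A$ implies $\gamma(\Gamma)=\gamma(A)$.

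The *weight* of $A$ is the sum of the exponents in $\gamma(A)$. Weights show that no rigid grammar with a primitive goal generates $\{a,aa\}$. This is why a compound goal or a marker is needed.

**The cancellation monoid.** Let $M$ be generated by letters $s,\bar s$ for $s\in Pr$, with the relations $\bar ss=1$. For a word $\beta=s_1\dots s_k$ over $Pr$, put $\bar\beta=\bar s_k\dots\bar s_1$. Interpret flat sequences multiplicatively in $M$ by
$$\mu(s/(\beta))=s\bar\beta.$$
Sending $\bar s$ to $s^{-1}$ recovers $\gamma$ from $\mu$. We also denote this map by $\gamma$.

The factors $\bar ss$ cannot overlap, so each element of $M$ has a unique *normal form* containing none of them. A *wall* is an occurrence of a factor $\bar st$ in the normal form, where necessarily $s\ne t$. Let $\pi(\sigma)$ be the number of walls of $\sigma$. We abbreviate $\pi(\mu(\Phi))$ to $\pi(\Phi)$.

Let $\bar\beta$ be the longest barred suffix of the normal form of $\sigma$, and let $\alpha$ be the longest unbarred prefix of that of $\sigma'$. Cancelling at the junction gives
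$$\pi(\sigma\sigma')=\pi(\sigma)+\pi(\sigma')+\begin{cases}0&\text{if one of }\alpha,\beta\text{ is a prefix of the other},\\1&\text{otherwise.}\end{cases}\tag{1}$$

### 2.3 Context-free languages and limit points

**Double Greibach normal form.** Every context-free language without the empty word has, effectively, a grammar whose productions have the forms $U\to a$ and $U\to aU_1\dots U_kb$. Here $k\ge0$, the $U_i$ are nonterminals and $a,b$ are letters (Rosenkrantz, 1967; Engelfriet, 1992).

**Limit points.** A limit point of a class of languages is a member of the class that is the union of a strictly increasing infinite sequence of members. A class with a limit point is not learnable from strings; see (Kanazawa, 1998).

## 3 Rigid grammars of order three for $L_\emptyset$

### 3.1 Construction overview

Fix a context-free language $K\subseteq\Sigma^+$ and a grammar $G_0$ for it in double Greibach normal form. We may assume that its start symbol has a production: for $K=\emptyset$, take $U\to aUa$.

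**Key points.** The hypotheses at the right end of a sequent serve as the stack of a shift-reduce parser. Every letter removes a suffix of the stack according to one fixed pattern, and then pushes its own code.

Symbols are coded in unary. A reduction therefore amounts to truncating the code of a right-hand side to the length of its left-hand side. We choose the lengths so that the pattern permits only these truncations.

To remove a variable amount with a fixed pattern, we use the alternation of the tautologies $p/p$ and $q/q$ from (Foret and Le Nir, 2002a).

**An auxiliary grammar.** Let $\square$ be a new terminal. The nonterminals of the auxiliary grammar are the pairs $(\rho,e)$, where $\rho$ is a production of $G_0$ and $e\in\{0,1\}$. The right-hand sides of $(\rho,e)$ are obtained from that of $\rho$ as follows:

- each letter $a$ is replaced by $\square a$;
- each nonterminal $U$ is replaced by any $(\rho',1-e)$ such that $\rho'$ has left-hand side $U$.

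The *start symbols* are the pairs $(\rho,0)$ where $\rho$ rewrites the start symbol of $G_0$. Together they generate the image of $K$ under $a\mapsto\square a$.

Let $V$ be the set of all symbols, terminal or not. Partition $V$ into *classes*. Each terminal is alone in its class. Two pairs are in the same class when they have the same bit and their productions have the same left-hand side. Then:

- **(G1)** Each right-hand side begins with some $\square a$ and ends with a letter of $\Sigma$.
- **(G2)** No nonterminal occurs in one of its own right-hand sides.
- **(G3)** The right-hand sides of a given nonterminal form a product $V_1\cdots V_k$ of classes.

**Codes.** Enumerate $V\setminus\{\square\}$ with indices $1,\dots,d-1$: first the start symbols, then the other nonterminals, then the letters. Choose $\kappa\ge4$ with $\kappa>k+2$ for every length $k$ of a right-hand side.

Give the $i$-th symbol the length $\ell=\kappa^d+\kappa^i$, and put $\ell(\square)=\kappa^{d+1}$. Extend $\ell$ additively to words. Then:

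- **(N1)** Two words with fewer than $\kappa$ symbols each and the same value of $\ell$ are permutations of each other, as their expansions in base $\kappa$ show.
- **(N2)** For $X\ne\square$, we have $\kappa^d<\ell(X)<2\kappa^d\le\ell(\square)/2$. Nonterminals are shorter than letters.
- **(N3)** Let $\lambda$ be the largest length of a start symbol. A word $\beta\in V^*$ is a single start symbol iff $0<\ell(\beta)\le\lambda$.

The code of a symbol is $F(X)=1\,0^{\ell(X)-1}$. We extend $F$ to words by concatenation.

**The window.** The *offsets* of a rule $Y\to X_1\dots X_k$ are the positive numbers
$$\ell(X_1\dots X_i)-\ell(Y)\qquad(1\le i\le k).$$
The one with $i=k$ is called *final*. Let $N$ bound all offsets of all rules. Define $v=v_0\dots v_N$ by
$$v_j=\begin{cases}2&\text{if $j=0$ or $j$ is a final offset},\\1&\text{if $j$ is any other offset},\\0&\text{otherwise}.\end{cases}$$
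The top of the stack will always be the word $T=2\,0^{N+1}$.

**Cells.** A *pattern* is a word over the digits $0,1,2$ and symbols $\langle n\rangle$ for $n\ge1$. Informally, a digit stands for one digit no larger than itself, and $\langle n\rangle$ stands for between one and $n$ digits. Translate patterns into sequences of types, symbol by symbol:
$$[i]=p/q,\ (p/p,\ q/q)^i,\ q/p,\ q/q,\qquad\quad[\langle n\rangle]=[0],\ (p/p,\ q/q)^{n-1}.\tag{2}$$
We call $[0]$, $[1]$ and $[2]$ *cells*.

**Definition.** Let $W$ be the pattern $v\,\langle N+1\rangle$. We put
$$\begin{aligned}\tau(a)&=p/\big(\,p/([F(\square a)\,T]),\ [W]\,\big),\\E&=p/\big([1\,\langle\lambda-1\rangle\,W]\big),\\H&=p/\big(E,\ [T]\big).\end{aligned}\tag{3}$$

**Language.** The grammar $(\tau,H)$ has order three and uses only $p$ and $q$. Proposition 1 below shows that its language in $L_\emptyset$ is $K$.

### 3.2 Corollaries

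**For rigid $L_\emptyset$-grammars of order three with a compound goal.** Every strictly increasing sequence of context-free subsets of $\Sigma^+$ with a context-free union gives a limit point in this class. Since the construction is effective, equality of languages is undecidable in the class when $|\Sigma|\ge2$, as it is for context-free grammars.

**For a primitive goal.** Add a new letter $c$ and a new primitive type $S$, and assign $S/H$ to $c$. A word deriving $S$ begins with $c$, by Lemma 1(b). It contains no other $c$, by the exponent of $S$ under $\gamma$. The language with goal $S$ is therefore $cK$. Only the type of $c$ has order four.

### 3.3 Details of proofs

For $\alpha,\beta\in V^*$, write $\alpha\leadsto\beta$ if either $\beta=\alpha$, or $\beta$ results from replacing a suffix of $\alpha$ that is the right-hand side of a rule by its left-hand side. Define *accepting* pairs recursively:

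- $(\alpha,\varepsilon)$ is accepting iff $\alpha\leadsto Y$ for a start symbol $Y$;
- $(\alpha,aw)$ is accepting iff $(\beta\square a,w)$ is accepting for some $\beta$ with $\alpha\leadsto\beta$.

**Lemma 2.** *The pair $(\varepsilon,w)$ is accepting iff $w\in K$.*

*Proof.* An accepting run is a shift-reduce parse of the image of $w$ under $a\mapsto\square a$.

Conversely, in the shift-reduce parse of a derivation tree, each reduction takes place immediately after the last letter of its right-hand side is shifted, by (G1). Different nodes have different last letter occurrences. Thus each shifted letter is followed by at most one reduction. ∎

For words of digits, $x\le v$ means that $x$ and $v$ have the same length and that the inequality holds at each position.

**Lemma 3 (window).** *Let $\alpha\in V^*$ and let $u$ be a word of digits. The following are equivalent:*

1. *$F(\alpha)T=uxy$ for some $x\le v$ and some $y$ with $1\le|y|\le N+1$;*
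2. *$u=F(\beta)$ for some $\beta$ with $\alpha\leadsto\beta$.*

*In the first condition, $y$ necessarily consists of zeros.*

*Proof.* Put $j=|y|-1$. Comparing lengths gives $y=0^{j+1}$ and $x=z\,2\,0^{N-j}$, where $F(\alpha)=uz$ and $|z|=j$. Number the positions of $z$ from $0$. The first condition then says that $v_j=2$ and that each $1$ in $z$ stands at position $0$ or at an offset.

*From 2 to 1.* If $\beta=\alpha$, take $z$ empty. Otherwise, let $Y\to X_1\dots X_k$ be the rule applied. The word $F(Y)$ is a prefix of $F(X_1)=F(\square)$. Let $z$ be the remainder of $F(X_1\dots X_k)$. Its length is the final offset of the rule, and its $1$s stand at the other offsets.

*From 1 to 2.* If $j=0$, take $\beta=\alpha$. Otherwise $j$ is the final offset of a rule for some $Y$. Let $V_1\cdots V_k$ be the set of right-hand sides of $Y$. We prove, for $i=k,\dots,1$, that
$$\alpha=\alpha_i\alpha_i',\qquad\alpha_i'\in V_{i+1}\cdots V_k,\qquad\ell(\alpha_i)-|u|=\ell(\xi)-\ell(Y)\tag{4}$$
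for some $\xi\in V_1\cdots V_i$. This holds for $i=k$, with $\alpha_k=\alpha$.

Assume (4) for $i$. Offsets are positive, so $\alpha_i$ is non-empty; write $\alpha_i=\alpha''Z$. Relative to the beginning of $z$, the $1$ that opens $F(Z)$ stands at position
$$h=\ell(\xi)-\ell(Y)-\ell(Z).$$

Suppose that $h\ge0$. If $h=0$, then $\xi$ is a permutation of $YZ$ by (N1), contrary to (G2). Hence $h$ is an offset, say $h=\ell(\xi')-\ell(Y')$, where $\xi'$ is a non-empty prefix of a right-hand side of $Y'$. By (N1), $\xi Y'$ is a permutation of $\xi'YZ$. Since $Y$ does not occur in $\xi$, we have $Y'=Y$, so $\xi$ is a permutation of $\xi'Z$. Consequently $i\ge2$ and $\xi'\in V_1\cdots V_{i-1}$. Counting the symbols in each class gives $Z\in V_i$. This is (4) for $i-1$.

Suppose that $h<0$. Since $\ell(\xi)-\ell(Y)>\ell(\square)/2$, we have $Z=\square$ by (N2). Then $\ell(\xi)<\ell(\square)+\ell(Y)$, which forces $i=1$ by (G1) and (N2).

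The induction therefore reaches $i=1$, and there $Z=\xi=\square$. Now (4) gives $|u|=\ell(\alpha'')+\ell(Y)$, so $u=F(\alpha''Y)$. Moreover, $\alpha=\alpha''\square\alpha_1'$, and $\square\alpha_1'$ is a right-hand side of $Y$. ∎

**Lemma 4 (cells).** *In $L_\emptyset$, the translation (2) has the following properties.*

- **(C0)** *Each symbol is translated into a non-empty sequence of types of weight zero.*
- **(C1)** *$[i]\rhd[j]$ for digits $i\le j$, and $[0^k]\rhd[\langle n\rangle]$ for $1\le k\le n$.*
- **(C2)** *Let $u$ be a word of digits and $e_1\dots e_r$ a non-empty pattern. Suppose $[u]=\Delta\Delta'$ with $\Delta'\rhd[e_1\dots e_r]$. Then $u=u_0u_1\dots u_r$ with $\Delta=[u_0]$, where for each $h\ge1$:*
  - *if $e_h$ is a digit, then $u_h$ is a single digit at most $e_h$;*
  - *if $e_h=\langle n\rangle$, then $1\le|u_h|\le n$.*

*Proof.* (C0) is clear. For (C1), the types $p/p$ and $q/q$ are derivable from the empty sequence, and $[0]\rhd p/p,\,q/q$.

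For (C2), view $s/t$ as an edge from $s$ to $t$. By Lemma 1, a sequence of edges derives $s/t$ iff it is a path from $s$ to $t$, possibly empty when $s=t$. In $[u]$, all maximal paths of consecutive edges are single edges, with two exceptions:

- $p/q,\ q/p$ in a cell $[0]$;
- $q/q,\ q/p$ in a cell $[1]$ or $[2]$.

A piece deriving $p/q$ is therefore exactly the first edge of a cell. Each $[e_h]$ begins with $p/q$. Hence $\Delta$ consists of whole cells, and the part matched with $[e_h]$ is $[u_h]$ for a non-empty word $u_h$.

Let $e_h$ be a digit $j$, and let $[i]$ be the first cell of $[u_h]$. Its first edge is a piece by itself. The piece containing its edge $q/p$ is thus a path from $q$ to $p$, and must be the piece for $q/p$ in $[j]$. Only one piece remains after it. That piece contains the last edge of $[i]$, which is a maximal path, so $u_h=i$. Each of the $i$ edges $p/p$ needs its own piece of type $p/p$, so $i\le j$.

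Let $e_h=\langle n\rangle$. There are $2n+1$ pieces, and each cell contains at least two maximal paths. Hence $|u_h|\le n$. ∎

**Proposition 1 (Language description).** *In either calculus, let $[\cdot]$ satisfy (C0)–(C2), and define $\tau,H$ by (3). Then, for every $w\in\Sigma^*$, we have $\tau(w)\vdash H$ iff $w\in K$. In particular, this holds in $L_\emptyset$ for the translation (2).*

*Proof.* By Lemmas 1(a) and 2, it suffices to show that
$$\tau(w),E,[F(\alpha)T]\vdash p\quad\text{iff}\quad(\alpha,w)\text{ is accepting}.$$
We use induction on $w$.

*Case $w=\varepsilon$.* By Lemma 1(b), the sequent is derivable iff
$$[F(\alpha)T]\rhd[1\,\langle\lambda-1\rangle\,W].$$
If this holds, (C2) and Lemma 3 give $\alpha\leadsto\beta$ with $2\le\ell(\beta)\le\lambda$. By (N3), $\beta$ is a start symbol. The converse follows from Lemma 3 and (C1), since a start symbol has code $1\,0^k$ with $1\le k\le\lambda-1$.

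*Case $w=aw'$.* The sequent is derivable iff $\tau(w'),E,[F(\alpha)T]$ splits as $\Gamma\Delta'$ with
$$\Gamma\vdash p/([F(\square a)T])\qquad\text{and}\qquad\Delta'\rhd[W].$$
The sequence $\Gamma$ must have weight one. Every available type has weight zero except $E$, so $\Gamma$ contains $E$. Thus $\Delta'$ is a suffix of $[F(\alpha)T]$.

By (C1), (C2) and Lemma 3, the sequences left by removing a suffix $\Delta'\rhd[W]$ from $[F(\alpha)T]$ are exactly the $[F(\beta)]$ with $\alpha\leadsto\beta$. Since $\Gamma$ is non-empty, the condition on $\Gamma$ becomes
$$\tau(w'),E,[F(\beta\square a)T]\vdash p.$$
The induction hypothesis concludes the proof. ∎

## 4 Rigid grammars of order four for $L$

**Key points.** Empty sequences were used only in (C1). We replace (2) by types of order two whose derivability relation expresses addition and comparison of integers. These need just one primitive type.

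**Construction for $L$.** Let $R=p/(p,p)$, and let $\Pi$ be the sequence $p,R$. For $n\ge1$, put
$$C_n=p/(p,\Pi^n),\qquad[i]=C_{3+i},\qquad[\langle n\rangle]=C_{3n}.\tag{5}$$
The type $R$ has weight $-1$, and each $C_n$ has weight zero.

**Lemma 5.** *In both calculi, $C_{n_1},\dots,C_{n_k}\vdash C_n$ iff $k\ge1$ and $n_1+\dots+n_k\le n$.*

*Proof of sufficiency, in $L$.* We have $R,p,R\vdash R$. Hence $\Pi^{n'}\rhd\Pi^{n''}$ whenever $n'\ge n''\ge1$.

Write $n=n_1'+\dots+n_k'$ with $n_i'\ge n_i$. Starting from $p\vdash p$, Lemma 1(b) gives successively
$$C_{n_i},\dots,C_{n_k},\,p,\,\Pi^{n_i'+\dots+n_k'}\vdash p\qquad(i=k,\dots,1).$$
Apply Lemma 1(a) to the last of these sequents.

*Proof of necessity, in $L_\emptyset$.* The case $k=0$ is excluded because $p,\Pi^n\nvdash p$. We show by induction on $k$ that if $\Phi$ is a prefix of $\Pi^n$ and
$$C_{n_1},\dots,C_{n_k},p,\Phi\vdash p,$$
then $\Phi$ contains at least $n_1+\dots+n_k$ occurrences of $R$.

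For $k=0$ there is nothing to prove. For $k\ge1$, apply Lemma 1(b). The first piece has weight one, so it includes the displayed $p$. Thus $\Phi=\Phi'\Phi''$, with
$$C_{n_2},\dots,C_{n_k},p,\Phi'\vdash p\qquad\text{and}\qquad\Phi''\rhd\Pi^{n_1}.$$
The induction hypothesis applies to $\Phi'$. In $\Phi''$, each of the $n_1$ pieces deriving $R$ has negative weight, and so contains an $R$. ∎

**Proposition 2 (Language description).** *With the translation (5), the grammar (3) has order four, uses only the primitive type $p$, and generates $K$ in both $L$ and $L_\emptyset$.*

*Proof.* (C0) holds, and (C1) follows from Lemma 5. For (C2), each cell is a single type with index at least $3$. By Lemma 5, a piece deriving $C_{3+j}$ with $j\le2$ is one cell $[i]$ with $i\le j$. A piece deriving $C_{3n}$ has between one and $n$ cells. Proposition 1 now applies. ∎

The corollaries of Section 3.2 carry over to $L$, with each order increased by one.

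## 5 A language beyond the lower orders

### 5.1 Construction overview

**Definition.** Let $\Omega$ be an alphabet of five letters, and let $\Sigma=\Omega\cup\{\#\}$. We use the linear context-free language
$$K_0=\{x^n\#x^n:\ x\in\Omega^2,\ n\ge1\}.$$
To cover both a compound goal and an initial marker, we allow a list of goals.

**Proposition 3 (Lower bound).** *Let $\tau$ assign a type to each letter of $\Sigma$. Assume one of the following:*

1. *the calculus is $L$, and the $\tau(a)$ have order at most three;*
2. *the calculus is $L_\emptyset$, and the $\tau(a)$ have order at most two;*
3. *the calculus is $L_\emptyset$, and the $\tau(a)$ have order at most three and together use one primitive type.*

*Then there are no types $H_1,\dots,H_g$, of any order, such that*
$$K_0=\{w\in\Sigma^+:\tau(w)\rhd H_1\dots H_g\}.$$

**Key points.** For a suitable $x$, a derivation of $x^n\#x^n$ hardly branches, so it must record $n$ on its stack. A stack with few walls cannot do this, because part of it can be duplicated. In cases 2 and 3, the letters create no walls. In case 1, we choose the two letters of $x$ so that, apart from boundedly many steps, the number of walls changes in only one direction.

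### 5.2 Details of proofs

#### Flat sequences

**Lemma 6.** *Let $\Phi$ be flat. Parts (a), (c) and (d) hold in both calculi.*

*(a) If $\Phi$ is non-empty and $\Phi\Theta\vdash s$, then $\mu(\Phi)=s\bar\beta$ for some $\beta\in Pr^*$. If $\Theta$ is empty, so is $\beta$.*

*(b) In $L$, if $\Phi\rhd\Delta$, then $\mu(\Phi)$ is determined by $\Delta$.*

*(c) If $\Theta\Phi\Theta'\vdash C$, then $\pi(\Phi)$ is at most the total number of slashes in $\Theta,\Theta',C$.*

*(d) If $\gamma(\Phi)=1$ and $\pi(\Phi)=0$, then $\Theta\Phi\Theta'\vdash C$ implies $\Theta\Phi\Phi\Theta'\vdash C$.*

*Proof.* (a) Use induction on the length of $\Phi$. By Lemma 1(b), $\Phi=s/(t_1\dots t_k),\Phi'$ with $\Phi'\Theta\rhd t_1\dots t_k$. All these pieces are non-empty, since they derive primitive types. The claim is immediate if $\Phi'$ is empty.

Otherwise, $\Phi'$ consists of the first $i-1$ pieces and a non-empty prefix of the $i$-th. By induction, $\mu(\Phi')=t_1\dots t_i\bar\beta'$. Hence
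$$\mu(\Phi)=s\,\bar t_k\dots\bar t_{i+1}\,\bar\beta'.$$
If $\Theta$ is empty, then $i=k$ and $\beta'$ is empty.

(b) A piece deriving a type $B$ with head $s$ is non-empty. By Lemma 1(a) and part (a), its value is $s\bar\beta$. The equation $s\beta^{-1}=\gamma(B)$ determines $\beta$.

(c) Use induction on the stated number of slashes. We may assume that $\Phi$ is non-empty and, by Lemma 1(a), that $C$ is primitive. If $\Theta$ is empty, apply (a).

Otherwise $\Theta$ begins with a type $s/(A_1\dots A_k)$. The pieces deriving the $A_i$ cut $\Phi$ into at most $k$ factors, and the induction hypothesis applies to each. By (1), joining the factors adds at most $k-1$ walls. These are covered by the $k$ slashes of the first type that lie outside the $A_i$.

(d) Assume that $\Phi$ is non-empty. As long as possible, compose adjacent types using
$$s/(t\beta),\ t/(\beta')\vdash s/(\beta'\beta).$$
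This preserves $\mu$. We obtain $\Phi\rhd\Phi^*$, with non-empty pieces, where the word written for $\mu(\Phi^*)$ is in normal form.

That word has no wall and has trivial image in the free group. It is therefore $\alpha\bar\alpha$ for some $\alpha=s_1\dots s_j$ with $j\ge1$. Consequently $\Phi^*=s_1,\dots,s_{j-1},s_j/(\alpha)$.

Write $\Phi=\Phi_1\Phi_2$, where $\Phi_2$ is the last piece. Then $\Phi_2\Phi_1,s_j\vdash s_j$. The first type $D$ of $\Phi_2$ has head $s_j$, so Lemma 1(a) and cut give $\Phi_2\Phi_1,D\vdash D$. A cut on this occurrence of $D$ turns $\Phi_1\Phi_2$ into $\Phi_1\Phi_2\Phi_1\Phi_2$. ∎

The *tail* of an element of $M$ is its normal form with the longest unbarred prefix removed. Two elements are *aligned* if the tail of one is a suffix of the tail of the other.

**Lemma 7.** *Let $P,Q\in M$.*

*(a) If $\sigma Q=\sigma'P$ for some $\sigma,\sigma'$, then $P$ and $Q$ are aligned.*

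*(b) If $P$ and $Q$ are aligned and $\gamma(P)=\gamma(Q)$, then either $\pi(\sigma Q)\ge\pi(\sigma P)$ for all $\sigma$, or $\pi(\sigma Q)\le\pi(\sigma P)$ for all $\sigma$.*

*Proof.* (a) A tail is empty or begins with a barred letter, so multiplication on the left cannot cancel any of it. Both tails are thus suffixes of the same normal form.

(b) By symmetry, write the normal forms as $P=\alpha\theta$ and $Q=\alpha'\zeta\theta$, with tails $\theta$ and $\zeta\theta$.

If $\zeta$ contains an unbarred letter, it contains a wall. Then $\pi(Q)\ge\pi(P)+1$, and (1) gives $\pi(\sigma Q)\ge\pi(\sigma P)$.

Otherwise $\zeta=\bar\beta$, and $\gamma(P)=\gamma(Q)$ gives $\alpha'=\alpha\beta$. A word incomparable with $\alpha$ in the prefix order is also incomparable with $\alpha\beta$. Since $\pi(Q)\ge\pi(P)$, formula (1) gives the same inequality. ∎

#### Derivation forests

For the rest of this section, suppose that $\tau$ and $H_1,\dots,H_g$ contradict Proposition 3.

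First, $\gamma(\tau(a))=1$ for every $a\in\Omega$. Indeed, $a^2\#a^2$ and $a^4\#a^4$ have the same image, so $\gamma(\tau(a))^2$ is conjugate to its inverse. In a free group, this forces $\gamma(\tau(a))=1$.

For each $w\in K_0$, we fix a forest as follows. Its nodes are derivable sequents
$$\tau(ay)\,\Delta\vdash s,$$
where $ay$ is a factor of $w$. The node is placed at the position of $a$, and $\Delta$ is its *stack*. The roots come from the non-empty pieces of $\tau(w)\rhd H_1\dots H_g$, by Lemma 1(a).

At a node as above, write $\tau(a)=s/(B_1\dots B_k)$ and $B_i=s_i/(\Psi_i)$. The $\Psi_i$ are flat because $\tau(a)$ has order at most three. Lemma 1(b) gives $\tau(y)\Delta\rhd B_1\dots B_k$.

If $y$ is empty, the node is a leaf, and we say that it *pops* its whole stack.

Otherwise, let the $j$-th piece be the last that meets $\tau(y)$. Then $y=y_1\dots y_j$ with $y_j\ne\varepsilon$, and $\Delta=\Delta'\Delta''$, where
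$$\tau(y_i)\vdash B_i\ \ (i<j),\qquad\tau(y_j)\Delta'\Psi_j\vdash s_j,\qquad\Delta''\rhd B_{j+1}\dots B_k.\tag{6}$$
The middle sequent is the *last child* of the node. The other children are the sequents $\tau(y_i)\Psi_i\vdash s_i$ with $i<j$ and $y_i\ne\varepsilon$. We say that the node has *index* $j$, *keeps* $\Delta'$ and *pops* $\Delta''$.

Each position of $w$ carries exactly one node. The first child of a node is at the next position. Each stack consists of *old* types, which form a prefix of the argument list of some $H_i$, followed by a flat sequence of *new* types, which come from the $\Psi_i$.

Conversely, the conditions (6) imply the sequent at the node. Two kinds of replacement therefore produce a word of $K_0$:

- replacing the word of a node by a non-empty word for which its sequent remains derivable;
- replacing some $y_i$ with $i<j$ by any $y'$ such that $\tau(y')\vdash B_i$.

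**Lemma 8.** *There is a map $f:\Omega\to\Omega$ with the following property. Call $x=ab$ free if $f(a)\ne b$ and $f(b)\ne a$. If $x$ is free, then in the forest of $x^n\#x^n$ only the positions $1$, $2n$ and $2n+1$ can have several children.*

*Proof.* For $a\in\Omega$, consider the first argument $B$ of $\tau(a)$ that is not derivable from the empty sequence. If $B$ exists and $\tau(y')\vdash B$ for some word $y'$ beginning with a letter of $\Omega$, fix such a $y'$ and let $f(a)$ be its first letter. Otherwise put $f(a)=a$.

Suppose that a node outside the three stated positions has several children. Call its letter $a$ and the next letter $b$, so that $x$ is $ab$ or $ba$. Let $y_e$ be the word of its first child, so $e<j$.

The arguments before $B_e$ are derivable from the empty sequence. The argument $B_e$ is not, since otherwise $y_e$ could be deleted. Deleting a non-empty factor from a word of $K_0$ either removes $\#$ or makes its two sides unequal in length.

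Thus $B_e=B$, and $y'$ exists because $y_e$ begins with $b$. Replace $y_e$ by $y'$. The resulting word of $K_0$ has the same first two letters, and hence the same $x$. It contains the factor $a\,f(a)$, so $f(a)=b$. Hence $x$ is not free. ∎

A free word always exists. Either some $aa$ is free, or $f$ is the identity and every $ab$ with $a\ne b$ is free.

From now on, *bounded* means bounded independently of $n$. For free $x$, the forest of $x^n\#x^n$ has boundedly many roots and at most three branching nodes, each of bounded degree. It therefore has boundedly many leaves.

A *chain* is a maximal interval of positions in $\{2,\dots,2n-1\}$ each of which has exactly one child. Chains are separated by leaves, so the length of the longest chain tends to infinity with $n$. The first node of a chain is a root or a child of the root at position $1$. Its stack consequently has bounded length.

#### Bounding the walls

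**Lemma 9.** *For some free $x$, the new parts of all stacks in the forests of $x^n\#x^n$ have a bounded number of walls.*

*Proof.* In case 2 of Proposition 3, all new types are primitive. In case 3, they use only one primitive type. In both cases there are no walls, so any free $x$ will do. Assume now that the calculus is $L$.

*Plain nodes.* In a forest for a free word, call a node *plain* if its letter is in $\Omega$, it has exactly one child, and it pops only new types. Pieces are non-empty in $L$, so its index is $1$.

For a plain node with letter $a$, put $Q_a=\mu(\Psi_1)$ and $P_a=\mu(\Delta'')$. By Lemma 6(b), these depend only on $a$. Passing to the child changes the value of the new part from $\sigma P_a$ to $\sigma Q_a$, for some $\sigma\in M$.

Let $h(a)$ be the head of $\tau(a)$, and let $h'(a)$ be the head of its first argument. If $h(a)=h'(a)$, the equation $\gamma(\tau(a))=1$ gives $\gamma(P_a)=\gamma(Q_a)$.

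Only boundedly many nodes of a chain pop an old type. For free $ab$ and large $n$, some chain therefore contains three consecutive plain nodes. Comparing consecutive nodes and using Lemma 7(a), we obtain
$$Q_a\text{ is aligned with }P_b,\qquad h'(a)=h(b),\tag{7}$$
and the same with $a$ and $b$ exchanged.

*Choice of $x$.* We find a free $x$ for which the number of walls either never decreases at plain nodes or never increases there. If some $aa$ is free, (7) and Lemma 7(b) show that $x=aa$ works.

Otherwise (7) holds for all $a\ne b$. Since there are at least three letters, all the heads $h(a)$ and $h'(a)$ coincide. Hence $\gamma(P_a)=\gamma(Q_a)$ for every $a$.

We claim that among any three letters $a,b,d$, at least one has its own $P$ and $Q$ aligned. Choose the longest of the six tails. The alignment relations are symmetric in $P$ and $Q$, so we may suppose that it belongs to $Q_a$. The tails of $P_b$ and $P_d$ are suffixes of it. After renaming, the tail of $P_b$ is a suffix of that of $P_d$. Since $Q_b$ is aligned with $P_d$, it is also aligned with $P_b$. This proves the claim.

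Lemma 7(b) thus applies to at least three of the five letters. Two of them, say $a$ and $b$, satisfy the same inequality. Take $x=ab$.

*The bound.* At every node, the popped sequence matches a suffix $\Xi$ of the argument list of a letter type. Placing $s/(\Xi)$ before it gives a derivable sequent with succedent $s$. Since the old types have bounded total size, Lemma 6(c) bounds the number of walls in the new part of what is popped.

The number of walls in the new part of a stack is therefore bounded at leaves. By (1), it changes by a bounded amount from a node to its last child. It is also bounded at roots and at children other than last children.

Every node lies on a path of last children that runs from a root or a non-last child to a leaf. Only boundedly many nodes of this path are not plain, and the changes at plain nodes all have one sign. As both end values are bounded, so are all intermediate values. ∎

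#### Proof of Proposition 3

Take $x$ from Lemma 9. Number the nodes of a long chain $1,2,\dots$, and let $\Delta'_t$ be the sequence kept by node $t$. The length $|\Delta'_1|$ is bounded, and $|\Delta'_{t+1}|-|\Delta'_t|$ is bounded above.

For every $r$, a sufficiently long chain contains nodes $t_1<\dots<t_r$ such that
$$|\Delta'_t|\ge|\Delta'_{t_i}|\qquad\text{whenever }t_i\le t\le t_r.\tag{8}$$
Otherwise König's lemma would give an infinite sequence of natural numbers with no such $r$ indices. This is impossible, since every infinite sequence of natural numbers has infinitely many terms that are at most all later terms.

By first taking a larger $r$, we may also assume that the nodes $t_i$ have the same letter and the same index $j$.

By (8), $\Delta'_{t_i}$ remains untouched up to node $t_r$. Thus $\Delta'_{t_{i+1}}=\Delta'_{t_i}\Phi_i$, where $\Phi_i$ consists of new types. The sequence $\Phi_1\dots\Phi_{r-1}$ is a factor of the new part of one stack. By (1) and Lemma 9, some $\Phi_i$ has no wall once $r$ is large enough.

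Fix this $i$, and write $\Phi=\Phi_i$ and $\Delta=\Delta'_{t_i}$. The children of nodes $t_i$ and $t_{i+1}$ have the forms
$$\tau(yz)\,\Delta\,\Psi_j\vdash s_j\qquad\text{and}\qquad\tau(z)\,\Delta\Phi\,\Psi_j\vdash s_j,\tag{9}$$
where $y\in\Omega^+$ and $z\ne\varepsilon$. Since $\gamma(\tau(y))=1$, comparing these sequents gives $\gamma(\Phi)=1$. By Lemma 6(d),
$$\tau(z)\,\Delta\Phi\Phi\,\Psi_j\vdash s_j.$$

The instances of (6) between the two sequents in (9) consume nothing from $z$ or $\Delta$. Hence, for any non-empty word $z'$ and any sequence $\Theta$, they show that
$$\tau(z')\,\Theta\Phi\,\Psi_j\vdash s_j\quad\Longrightarrow\quad\tau(yz')\,\Theta\,\Psi_j\vdash s_j.$$
Apply this first to $(z',\Theta)=(z,\Delta\Phi)$ and then to $(yz,\Delta)$. We obtain
$$\tau(yyz)\,\Delta\,\Psi_j\vdash s_j.$$

Replacing $yz$ by $yyz$ in the forest now gives a word of $K_0$ with more letters before $\#$ than after it. This is a contradiction. ∎

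## 6 Conclusion and remarks

### 6.1 The exact order for subclasses

The preceding sections combine into the following classification.

**Proposition 4 (Exact order).** *Fix $L$ or $L_\emptyset$, an order $r$, and a number $m\ge1$ of primitive types, possibly infinite. For rigid unidirectional grammars, the following are equivalent.*

1. *Every context-free language without the empty word has a grammar $(\tau,H)$ whose types, including $H$, have order at most $r$ and use at most $m$ primitive types.*
2. *The same holds with the two bounds imposed only on the types $\tau(a)$.*
3. *For every such language $K$ and a new letter $c$, the language $cK$ has a grammar with a primitive goal in which the types of the letters other than $c$ satisfy the two bounds.*
4. *Either $r\ge4$, or the calculus is $L_\emptyset$, $r=3$ and $m\ge2$.*

*Proof.* Propositions 1 and 2 show that 4 implies 1 and, with the marker of Section 3.2, that 4 implies 3. Clearly 1 implies 2.

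If 4 fails, one of the cases of Proposition 3 applies. Taking $H$ as the only goal refutes 2. Taking the arguments of $\tau(c)$ as the goals refutes 3, by Lemma 1(b). ∎

**Note.** Lambek grammars generate only context-free languages (Pentus, 1993). Under condition 4, the grammars in statement 1 therefore generate exactly the context-free languages without the empty word.

### 6.2 Further remarks

**The role of the two tautologies.** At order three, both empty sequences and a second primitive type are necessary. These are the two ingredients of the alternation of $p/p$ and $q/q$ in (Foret and Le Nir, 2002a). Two primitive types allow walls to be built, and empty sequences allow a fixed pattern to remove a variable number of them. If either is missing, exactly one more order is needed.

**Future work.** Our types can be exponentially larger than the context-free grammar, and we have not tried to minimize their size. The lower bound uses six letters, so the exact order over smaller alphabets remains to be determined. It also uses rigidity, which leaves open the corresponding question for $k$-valued grammars with a fixed $k\ge2$.
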